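\documentclass[amsmath,amssymb,aps]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bel}[1]{\begin{equation}\label{#1}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\fh}{\mathfrak h}
\newcommand{\eps}{\epsilon}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Corrections to local equilibrium and to Euler hydrodynamics for the asymmetric fragmentation process and the TASEP}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how the totally asymmetric fragmentation process and its continuous-time limit, the totally asymmetric simple exclusion process (TASEP), deviate from local equilibrium. Take any initial configuration that creates no shock near the point of observation, where the density is bounded away from 0 and 1. We expand the distribution of the particles in a window of size $\ell$ at time $t$ to all orders in $(\ell/t^{2/3})^{1/2}$, with an error bound in total variation. If the initial profile has a KPZ scaling limit, the amplitudes of the expansion have universal limits. As a first consequence, the KPZ fixed point with initial data of at most linear growth has a complete short-distance expansion around Brownian motion, again in total variation. As a second, we obtain the leading correction to Euler hydrodynamics at a single site, for the step initial state and for product states with a smooth profile, at regular points of the Euler solution. It is of order $t^{-2/3}$ and is governed by one universal function. For the step state this proves a prediction of R\'akos and Sch\"utz.
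\end{abstract}

\maketitle

\section{Introduction}

Driven lattice gases in one dimension are well understood on two scales. On the Euler scale the density obeys a conservation law, and the state near each point is an equilibrium state \cite{Rost,Reza}. On the KPZ scale the integrated current has random matrix fluctuations \cite{Joha,RS}, and the height profile converges to the KPZ fixed point \cite{MQR}. Neither description says by how much the state at given sites differs from equilibrium. In three or more dimensions the first correction to the Euler equation is of Navier--Stokes type \cite{LOY}. In one dimension the viscosity diverges. Here we use the Bethe ansatz to find what takes its place.

We work with the fragmentation process of Ref.~\cite{RS}. Each site $x\in\mathbb Z$ holds $\eta(x)\in\{0,1\}$ particles. In one time step every site tosses a coin that shows heads with probability $p<1$. A particle moves one site to the right if its own coin and the coins of all particles ahead of it in its cluster show heads. We let one step last a time $p$. The limit $p\to0$ is then the TASEP with unit rate, which we include as the case $p=0$. The Bernoulli measures $\nu^\rho$ are stationary, and the Euler equation is
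\bel{euler}
\partial_t\rho+\partial_xj(\rho)=0,\qquad j(\rho)=\frac{\rho(1-\rho)}{1-p\rho}.
\ee

R\'akos and Sch\"utz \cite{RS} argued that current fluctuations produce universal corrections to (\ref{euler}). For the TASEP with the sites $x\le0$ initially occupied they predicted
\bel{pred}
\EE\,\eta_t(vt)=\frac{1-v}2+c_*\frac{2^{2/3}}3\,v(1-v^2)^{-1/3}\,t^{-2/3}+o(t^{-2/3}),\qquad |v|<1,
\ee
where $-c_*=-1.771\ldots$ is the mean of the Tracy--Widom distribution $F_{\rm GUE}$. The formula comes from differentiating an asymptotic expression for the mean height. That expression has an error $o(t^{1/3})$, so it cannot by itself give the density at one site. Nor does it give correlations.

Theorem~\ref{T1} below expands the entire local distribution to all orders, on every length scale from one site up to $t^{2/3}$, for arbitrary initial data away from shocks. At the upper end of this range it becomes a short-distance expansion of the KPZ fixed point (Theorem~\ref{T3}). At the lower end it leads to (\ref{pred}), and to its analogue for smooth profiles and all local observables (Theorem~\ref{T4}).

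A $t^{-2/3}$ correction to growth velocities was predicted by Krug and Meakin \cite{KM}. Finite-time corrections to one-point height distributions for special initial states are computed in \cite{FF}, and limit laws for general initial states in \cite{CLW}. For exponential last passage percolation, coupling gives upper bounds on the total variation distance to stationarity in small KPZ windows \cite{BBS,BF}. The Airy process and the KPZ fixed point are known to be locally Brownian \cite{Hagg,MQR} and locally absolutely continuous with respect to Brownian motion \cite{CH,SV}, with sharp density bounds for the Airy line ensemble \cite{Dauv}. These works do not give an asymptotic expansion of the local law.

The paper is organized as follows. Section~\ref{S2} states the expansion and derives it from the determinant solution of the master equation. Section~\ref{S3} treats the limit of its amplitudes and the KPZ fixed point. Section~\ref{S4} gives the correction to (\ref{euler}), and Sec.~\ref{S5} concludes. Two appendices contain the estimates on special functions and determinants.

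\section{The local state at finite time}\label{S2}

Throughout, $p\in[0,1)$ is fixed, $q=1-p$, and $\rho$ stays in a compact subset of $(0,1)$. The constants $c,C>0$ may change from line to line. They do not depend on time, on the window or on the initial configuration.

\subsection{Known results}

\subsubsection{Current fluctuations}

The integer height function $N_t$ satisfies $N_t(x-1)-N_t(x)=\eta_t(x)$, and $N_t(x)$ rises by one when a particle crosses the bond $(x,x+1)$. One time step reads
\[
N'(x)=\min\{N(x)+1_{\rm heads},\ N(x-1),\ N'(x+1)+1\}.
\]
We couple all initial states through the same coins, or the same Poisson clocks if $p=0$. This coupling preserves the sitewise order of configurations and commutes with taking minima of height functions (cf.~\cite{Sepp}).

Let $S(x)$ be the height at time $t$ for the step state $N_0(x)=(-x)_+$. To leading order it equals $tj^*(x/t)$, where $j^*(v)=\max_{0\le\rho\le1}[j(\rho)-v\rho]$. Its law is given by the largest particle of the Meixner ensemble, or of the Laguerre ensemble if $p=0$ \cite{Joha,RS}. The lower tail bounds for these ensembles (\cite{BDMMZ}, Theorem 1.1, and \cite{LR}, Theorem 2) give
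\bel{up}
\PP\big[S(x)\ge tj^*(x/t)+\sigma t^{1/3}\big]\le Ce^{-c\sigma^3},\qquad 1\le\sigma\le t^{1/3},
\ee
uniformly for $x/t$ in compact subsets of the fan $(j'(1),j'(0))$.

\subsubsection{Bethe ansatz}

Put $\vartheta(w)=q+pw$ and $\Phi(w)=\vartheta(w)^{t/p}$, with $\Phi(w)=e^{t(w-1)}$ if $p=0$. Suppose that the particles sit at $X_1>X_2>\cdots$ and that $N=0$ on the far right. With $Y_i=X_i+i-1$ we have $N(x)\ge i$ if and only if $Y_i\ge x+i$. The transition probability is \cite{Schu,BPS,RS}
\be
\PP[Y_i(t)=\alpha_i,\ i\le n]=\det\left[\oint\frac{dw}{2\pi i}\,\Phi(w)(w-1)^{i-k}w^{Y_k(0)-\alpha_i-1}\right]_{i,k=1}^n
\ee
for $\alpha_1\ge\dots\ge\alpha_n$, with a contour around 0 and 1. As in \cite{RS} we sum over the final positions, last particle first. Each upper limit of summation reproduces the preceding row and drops out. Hence
\bel{cdf}
\PP[Y_i(t)\ge\alpha_i,\ i\le n]=\det\left[\oint\frac{dw}{2\pi i}\,\Phi(w)(w-1)^{i-k-1}w^{Y_k(0)-\alpha_i}\right]_{i,k=1}^n .
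\ee

\subsection{Statement of the expansion}

We observe the system near the origin at time $t$. The characteristic of density $\rho$ through this point starts at $x_0=-\lfloor tj'(\rho)\rfloor$. Put
\be
\chi=\rho(1-\rho),\qquad \Gamma=\tfrac12\chi^2|j''(\rho)|,\qquad \eps=(\Gamma t)^{-1/3},\qquad y=y(x)=\tfrac12\eps^2\chi\,(x-x_0).
\ee
The Hopf--Lax formula predicts the height $\Lambda_*=\min_x\Lambda(x)$, where $\Lambda(x)=N_0(x)+tj^*(-x/t)$. Fix $b>0$, and let $Z\ge1$ be the least number such that
\bel{Z}
\eps\,[\Lambda(x)-\Lambda_*]\ge b\min(y^2,\eps^{-2})-Z\qquad\text{for all }x .
\ee
This number is finite for every configuration. It is of order one when $\Lambda$ has, on the KPZ scale, a single nondegenerate minimum near $x_0$. This is what we mean by the absence of a shock.

Let ${\rm Law}_{t,\ell}$ be the distribution of $(\eta_t(x))_{-\ell<x\le\ell}$, and let $\|\cdot\|$ be the total variation norm on this window. A primed sum runs over nonempty partitions $\mu$ whose parts are all at least 2.

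\begin{theorem}\label{T1}
There are signed measures $\nu_\mu$ of total mass zero, depending only on $\rho$, $\ell$ and $\mu$, with
\bel{nu}
\|\nu_\mu\|\le C_\mu\,\ell^{(|\mu|-1)/2},\qquad \nu_{(m)}=\frac1{m!}(\chi\partial_\rho)^{m-1}\nu^\rho,
\ee
such that the following holds. Fix $M\ge1$ and $b'>0$. For every $t\ge1$ and every initial configuration there are numbers $a_\mu$ with $|a_\mu|\le Ce^{b'Z^{3/2}}$ such that, for all $\ell\ge1$,
\bel{main}
\Big\|{\rm Law}_{t,\ell}-\nu^\rho-\sideset{}{'}\sum_{|\mu|\le M}\eps^{|\mu|-1}a_\mu\nu_\mu\Big\|\le Ce^{b'Z^{3/2}}(\eps^2\ell)^{M/2}.
\ee
\end{theorem}

The measures are constructed explicitly in Sec.~\ref{proof}. The dependence on $Z$ is weak enough to be averaged over Bernoulli initial data. The rest of this section proves (\ref{main}), and we may assume that $t$ is large.

\subsection{Calculation of the height distribution}

A \emph{path} on $[x_-,x_+]$ is an integer function that decreases by 0 or 1 at each step. Put $e_w(x,h)=(1-w)^hw^{-x-h}$. For a path $g$ define the finite sum over paths
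\bel{E}
E_g(w,v)=\sum_{\gamma:\ \min(\gamma-g)=0}\frac{e_w(x_-,\gamma(x_-))}{e_v(x_+,\gamma(x_+))}.
\ee
Then $E_g(w,w)=1$ and $E_{g+1}=\theta E_g$, where $\theta=\frac{(1-w)v}{w(1-v)}$. From now on $w$ and $v$ run over circles around 0 and 1, respectively, whose radii add up to less than 1. On these circles $|\theta|>1$.

\begin{proposition}\label{P1}
Let the initial configuration be full on $(-\infty,x_1]$ and empty on $(x_2,\infty)$, and put $\tilde g(x)=-N_0(-x)$ on $[-x_2,-x_1]$. For every path $g$ we have $\PP[N_t\ge g]=\F[E_g]$, where
\bel{F}
\F[E]=\sum_{s\ge0}\frac1{s!}\oint\det[X(w_a,v_{a'})]_{a,a'=1}^s\prod_{a=1}^s\frac{E(w_a,v_a)}{w_a-v_a}\frac{dw_adv_a}{(2\pi i)^2},
\qquad X(w,v)=\frac{\Phi(w)}{\Phi(v)}\frac{E_{\tilde g}(w,v)}{w-v}.
\ee
\end{proposition}

This is a symmetric form of the random walk formulas of \cite{MQR,MR}; contour integral versions for the TASEP appear in \cite{LL,LT}.

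\medskip
\pf Adding the same integer to $N_0$ and $g$ changes neither side, so let $N_0(x_2)=0$. Put $n=g(x_-)$. The event $N_t\ge g$ is the one in (\ref{cdf}), with the following thresholds. For $g(x_+)<i\le n$ we have $\alpha_i=x+i$, where $x$ is the last site with $g(x)=i$. For smaller $i$ we have $\alpha_i=x_++g(x_+)$. Let $f_i(w)=(1-w)^{i-1}w^{-\alpha_i}$.

Summing over the downward translates of the paths in (\ref{E}) gives the first equality in
\bel{dec}
\frac{E_g(w,v)}{w-v}=\frac{-1}{w(1-v)}\sum_{\gamma\not\ge g}\frac{e_w(x_-,\gamma(x_-))}{e_v(x_+,\gamma(x_+))}=-\sum_{i\le n}f_i(w)f_i^*(v).
\ee
For the second, split $\gamma$ at the last site $x$ with $\gamma(x)<g(x)$. Sum over the left part using $e_w(x,h)=e_w(x-1,h)+e_w(x-1,h+1)$. If $x<x_+$, then $x$ is the last site at some height $i$ of $g$ and $\gamma(x)=i-1$, so this sum is $wf_i(w)$. The right part, divided by $1-v$, defines $f_i^*(v)$. The terms with $x=x_+$ add up to $(e_w/e_v)(x_+,g(x_+))/(w-v)$, which we expand in powers of $(1-v)/(1-w)$. In all cases $f_i^*=O((1-v)^{-i})$ at $v=1$.

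Write $(f,f')=-{\rm Res}_1ff'$. Integrate (\ref{dec}) against a meromorphic germ $f(v)$ at 1 and move the contour across $v=w$. Every term of (\ref{E}) is divisible by $(1-w)^n$, so
\bel{rep}
\sum_{i\le n}f_i(w)\,(f_i^*,f)=f(w)+O((1-w)^n).
\ee
In particular $(f_i^*,f_{i'})=\delta_{ii'}$. The same holds for $\tilde g$, where $\tilde n=0$ and $\tilde\alpha_{1-k}=-Y_k(0)$.

The determinant (\ref{cdf}) equals $\det(A^0+A^1)$, with $A^\iota_{ik}=-{\rm Res}_\iota\,\Phi f_i\tilde f_{1-k}$. The matrix $A^1$ is unitriangular. By (\ref{rep}) its inverse is $B_{ki}=(\tilde f^*_{1-k},f_i^*/\Phi)$, and this expression vanishes unless $k\le i$. In $\det(1+BA^0)$ we may therefore let the indices run over all $k\ge1$ and $i\le n$. The Fredholm expansion and (\ref{dec}) now give (\ref{F}). \epf

The series (\ref{F}) is symmetric in $g$ and $\tilde g$. Take for $g$ a single point and let $[x_1,x_2]$ grow. This yields the familiar duality, valid for any initial configuration:
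\bel{dual}
N_t(x')\overset{d}{=}\min_x\,[N_0(x)+S(x'-x)].
\ee

\subsection{Localization}

We use the circles $|w|=1-\rho-\eps\kappa$ and $|1-v|=\rho-\eps\kappa$, and the coordinates
\be
W=\frac{1-\rho-w}{\eps\chi},\qquad V=\frac{1-\rho-v}{\eps\chi}.
\ee
We abbreviate $\F[G(w)/G(v)]$ to $\F[G]$. The next two lemmas are proved in Appendices~\ref{AA} and \ref{AB}.

\begin{lemma}\label{L1}
Let $R\ge1$, $C_0R\le\kappa\le c/\eps$ and $\sigma\ge-\kappa^2$, where $C_0$ is a large constant. Let $\tilde g$ be a path on $\{x:|y(-x)|\le R\}$ with $\tilde g(x)\le tj(\rho)-\rho x-\sigma/\eps$. Then
\be
|X(w,v)|\le\eps^{-1}\exp\big(C\kappa^3-c\kappa\sigma_+-|W|^2-|V|^2\big).
\ee
\end{lemma}

\begin{lemma}\label{L2}
Let $G=\prod_{i=1}^l(1-u_iW)^{-1}$ with $u_i\ge\eps$. There is a random path $S_G$ such that $\F[G]=\PP[S_G\ge\tilde g]$ for all paths $\tilde g\ge1$, provided that the $w$-circle encloses the poles of $G$. Moreover $S_G(x)$ is stochastically smaller than $S(x)$.
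\end{lemma}

Let $N^R$ be the process started from $\min_{|y(x')|\le R}[N_0(x')+(x'-x)_+]$. For an integer height $n$ put $r=\eps(\Lambda_*-n)$. Let $\F^R_n$ be (\ref{F}) for the path $\tilde g(x)=n-N_0(-x)$ on $|y(-x)|\le R$. Thus
\bel{FR}
\PP[N^R_t\ge n+g]=\F^R_n[E_g].
\ee
With a large constant $C_1$, we work in the range
\bel{range}
C_1(Z+|r|)\le R^2\le\log^2t .
\ee
We call $G$ \emph{admissible} if $\eps\le u_i\le c_1/R$ for a small constant $c_1$. This includes $G=1$.

\begin{lemma}\label{L3}
Assume (\ref{range}) and let $G$ be admissible. The following bounds hold with $c$ independent of $l$.

(a) $|\F^{R'}_n[G]-\F^R_n[G]|\le Ce^{-cR^3}$ for $R\le R'\le2R$.

(b) $|\F^R_n[G]-1_{r>0}|\le Ce^{-c|r|^{3/2}}$ if $|r|\ge2Z$.

(c) $N_t=N_t^R$ on $|x|\le\eps^{-2}$, except with probability $Ce^{-cR^3}$.
\end{lemma}

\pf For $x'/t$ in a compact subset of the fan and $1\le\sigma\le t^{2/3}$ we have
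\bel{low}
\PP\Big[\min_{|x-x'|\le t^{2/3}}\big(S(x)-tj^*(x/t)\big)\le-\sigma t^{1/3}\Big]\le Ce^{-c\sigma^{3/2}}.
\ee
To see this for large $\sigma$, apply Lemma~\ref{L1} at the density with $j'=x'/t$. Use a window of constant size, the path $\lfloor tj^*(x/t)-\sigma t^{1/3}\rfloor+1$, and $\kappa$ a small multiple of $\sqrt\sigma$. By Hadamard's inequality, the terms $s\ge1$ of $\F[1]$ add up to at most the right side of (\ref{low}).

The same bound holds for $S_G$ if $|y(-x')|\le2R$ and $\sigma\le CR^2$. Indeed, the circles then pass within $C\eps R$ of $1-\rho$. So the poles are enclosed, and $|G(w)/G(v)|\le C(1+|V|)^l$ in the local coordinate.

If $S_G(-x)<n-N_0(x)$, then (\ref{Z}) gives
\[
\eps\,[tj^*(-x/t)-S_G(-x)]>r-Z+b\min(y^2,\eps^{-2}).
\]
Summing (\ref{low}) over blocks gives (a), and also (b) for $r>0$. The minimizer $x_*$ of $\Lambda$ has $y^2\le Z/b$. For $r<0$, claim (b) follows from (\ref{up}) at $-x_*$ and the last assertion of Lemma~\ref{L2}.

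For (c), write $N=\min(N^-,N^R,N^+)$, where $N^\pm$ are defined like $N^R$ from the sites with $\pm y(x')>R$. The configuration of $N^+$ dominates that of $N^R$. Hence $N^+_t-N_t^R$ is nonincreasing in $x$, and it suffices to compare the two at $x'=\lfloor\eps^{-2}\rfloor$. We have
\[
tj^*\Big(\frac{x'-x}t\Big)=tj^*\Big(\frac{-x}t\Big)-\rho x'+\eps^{-1}O\big(1+\min(|y|,\eps^{-1})\big).
\]
Use (\ref{dual}) together with (\ref{up}) for $N^R$, and together with (\ref{low}) for $N^+$. Except with probability $Ce^{-cR^3}$, this gives
\[
N^R_t(x')\le\Lambda_*-\rho x'+\frac{bR^2}{4\eps}\le N_t^+(x').
\]
Sites near or beyond the edges of the fan cause no difficulty. There the margin in (\ref{Z}) is a fixed multiple of $t$, while $S(x)\ge(-x)_+$ and $tj^*(x/t)-(-x)_+$ is a smaller multiple. The process $N^-$ is treated in the same way. \epf

\subsection{Expansion in Schur functions}

Writing $E=1+(E-1)$ in (\ref{F}) gives
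\bel{Ms}
\F^R_n[E]=\sum_{s\ge0}\frac1{s!}\oint\mathcal M_s\prod_{a=1}^s\frac{E(w_a,v_a)-1}{w_a-v_a}\frac{dw_adv_a}{(2\pi i)^2}.
\ee
The Fredholm minor $\mathcal M_s$ is antisymmetric in the $w_a$, and separately in the $v_a$. The following estimate, proved in Appendix~\ref{AB}, is the central one. Its exponent $R^3$ matches the exponent in Lemma~\ref{L3}. Hadamard's inequality alone would give a double exponential.

\begin{lemma}\label{L4}
Assume (\ref{range}) and take $\kappa=C_2R$ with a large constant $C_2$. Then
\be
|\mathcal M_s|\le s^{s/2}\prod_{a=1}^s\eps^{-1}e^{CR^3-|W_a|^2-|V_a|^2}.
\ee
\end{lemma}

We keep these contours. For a partition $\lambda$ with Frobenius coordinates $(i_1,\dots,i_s|k_1,\dots,k_s)$ define
\be
\mathcal P_\lambda=\mathcal P^R_\lambda(n)=(-\eps\chi)^{-s}\oint\mathcal M_s\prod_aW_a^{i_a}(-V_a)^{k_a}\frac{dw_adv_a}{(2\pi i)^2}.
\ee
For a function $E$ equal to 1 on the diagonal define
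\be
\Delta=\frac{E-1}{W-V}=\sum_{i,k\ge0}\Delta_{ik}W^i(-V)^k,\qquad \Delta_\lambda[E]=\det[\Delta_{i_ak_{a'}}].
\ee
Formally, (\ref{Ms}) reads $\F[E]=\sum_\lambda\Delta_\lambda[E]\mathcal P_\lambda$. This is the Pl\"ucker expansion of Sato's theory \cite{MJD}.

For $G=\exp\sum_mT_mW^m$, Giambelli's formula \cite{Macd} shows that $\Delta_\lambda[G]$ is the Schur function $s_\lambda$ with power sums $mT_m$. Let $\xi_1,\xi_2,\dots$ denote the power sums in the ring of symmetric functions, and define a linear functional by $\langle s_\lambda\rangle_n=\eps^{|\lambda|}\mathcal P_\lambda(n)$. The Cauchy identity then gives
\bel{flows}
\langle\xi_\mu\rangle_n=\eps^{|\mu|}\,\partial_{T_{\mu_1}}\partial_{T_{\mu_2}}\cdots\F^R_n[G]\big|_{T=0}.
\ee

\begin{lemma}\label{L5}
Given $\Theta$ and $M_0$, let $M'$ be sufficiently large. Assume (\ref{range}) and $e^{R^3}\le h^{-\Theta}$. Let $E$ take values in a commutative Banach algebra. Suppose that $\Delta$ is analytic for $|W|,|V|\le c/h$, and that
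\bel{smooth}
\|\Delta\|\le Ch\,e^{Ch^2(|W|^2+|V|^2)}
\ee
there and on the contours. Then, for small $h$,
\be
\Big\|\F^R_n[E]-\sum_{|\lambda|\le M'}\Delta_\lambda[E]\,\mathcal P_\lambda\Big\|\le Ch^{M_0}.
\ee
\end{lemma}

\pf Cauchy's estimates give $\|\Delta_{ik}\|\le C_{ik}h^{i+k+1}$. After the monomials with $i+k<M'$ are removed, the remainder is at most $Ch^{M'+1}e^{(|W|^2+|V|^2)/2}$ on the contours. Outside half the polydisc this follows directly from (\ref{smooth}).

Insert this decomposition into (\ref{Ms}). Consider a term with $s_1$ monomials, of total weight $m=\sum(i+k+1)$, and $s_2$ remainders. By antisymmetry it vanishes unless the exponents $i$ are distinct and the exponents $k$ are distinct. Hence $s_1\le M'$ and $s_1^2\le m$. By Lemma~\ref{L4}, the terms with given $m$ and $s_2$ contribute at most
\[
C^{s_2+1}\,h^{m-C'\Theta\sqrt m}\;h^{(M'+1-C'\Theta)s_2},
\]
where $C'$ is independent of $M'$ and $E$. For large $M'$ and small $h$, all terms with $s_2\ge1$ or $m>M'$ add up to $O(h^{M_0})$. The other terms form the stated sum. \epf

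The positivity in Lemma~\ref{L2} now removes the growth in $R$.

\begin{lemma}\label{L6}
Fix $\lambda\ne\emptyset$, $\Theta$ and $b'>0$, and put $R_*^3=\Theta\log(1/\eps)$. Assume (\ref{range}) and $R\le R'\le R_*$. Then
\be
|\mathcal P^{R'}_\lambda-\mathcal P^R_\lambda|\le Ce^{-cR^3},\qquad
|\mathcal P^R_\lambda|\le\begin{cases}Ce^{b'Z^{3/2}}&\text{if }|r|<2Z,\\ Ce^{-c|r|^{3/2}}&\text{if }|r|\ge2Z,\end{cases}
\ee
with $c$ independent of $\lambda$, $\Theta$ and $b'$.
\end{lemma}

\pf Put $h=c'e^{-b''R^3}/R$, with $b''$ and $c'$ small. Then $h\ge\eps$ for large $t$. Take $l=|\lambda|$ and $u\in[h,2h]^l$. The function $G$ of Lemma~\ref{L2} is admissible. It satisfies (\ref{smooth}), since $|1-u_iW|\ge\frac12$ on the contour, and $\Delta_{\lambda'}[G]=s_{\lambda'}(u)$.

Let $R'\le2R$, and apply Lemma~\ref{L5} with $8/b''$ in place of $\Theta$ and with $M_0\ge1/b''$. By Lemma~\ref{L3}(a), the polynomial
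\[
\sum_{|\lambda'|\le M'}s_{\lambda'}(u)\,\big(\mathcal P^{R'}_{\lambda'}-\mathcal P^R_{\lambda'}\big)
\]
is bounded by $Ce^{-cR^3}$ on the cube $[h,2h]^l$. The Schur polynomials with at most $l$ rows are homogeneous and linearly independent. Therefore $|\mathcal P^{R'}_\lambda-\mathcal P^R_\lambda|\le Ch^{-|\lambda|}e^{-cR^3}$. For small $b''$ this is at most $Ce^{-cR^3/2}$. Dyadic summation gives the first claim.

It remains to treat $R^2=C_1(Z+|r|)$. Apply the same argument to $\F^R_n[G]-1_{r>0}$. If $|r|\ge2Z$, use Lemma~\ref{L3}(b). Otherwise use $0\le\F^R_n[G]\le1$, which gives $|\mathcal P^R_\lambda|\le Ch^{-|\lambda|}$. \epf

\subsection{Proof of the expansion}\label{proof}

\subsubsection{The measures}

We identify configurations in the window with paths $\gamma$ on $[-\ell,\ell]$ that have $\gamma(0)=0$. Put $|\gamma|=\max_x|\gamma(x)+\rho x|$. Let ${\rm wt}(\gamma)$ be the Bernoulli weight of $\gamma$ with the complex density $1-w$ on the left half and $1-v$ on the right half. Then (\ref{E}) reads
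\bel{Ewt}
E_g=\sum_\gamma{\rm wt}(\gamma)\,\theta^{\max(g-\gamma)}.
\ee
For $g(0)\ge0$ it follows that
\bel{Dg}
\frac{E_g-1}{W-V}=\frac{\eps\chi}{w(1-v)}\sum_\gamma{\rm wt}(\gamma)\sum_{k\ge0}\theta^k\big(1-1_{\gamma+k\ge g}\big).
\ee
The formal series $\mathcal T_g=\sum_\lambda\eps^{-|\lambda|}\Delta_\lambda[E_g]\,s_\lambda$ depends only on $g$ and $\rho$.

To pass from distribution functions to point masses, put $\nabla F(g)=\sum_J(-1)^{|J|}F(g+1_J)$. Here $J$ runs over the subsets of those sites at which $g$ can be raised by one. By inclusion--exclusion, $\nabla1_{\gamma\ge g}=1_{\gamma=g}$. For $g(0)=0$ we define
\be
\pi(g)=\nabla\mathcal T_g=\sum_{\lambda\ne\emptyset}\pi_\lambda(g)\,s_\lambda,
\ee
and we claim that
\bel{pi}
\sum_{|g|\ge A\sqrt\ell}|\pi_\lambda(g)|\le C_\lambda\,\ell^{(|\lambda|-1)/2}e^{-cA^2},\qquad A\ge0 .
\ee

To prove this, multiply point masses by the rule $\delta_\gamma\delta_{\gamma'}=\delta_{\min(\gamma,\gamma')}$. By (\ref{Dg}), $\pi_\lambda$ is the restriction to $g(0)=0$ of a combination of the measures
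\[
\prod_{a=1}^s(1-\delta_{\gamma_a+k_a}),
\]
averaged over independent paths $\gamma_a$ of law $\nu^\rho$. Put $D=\max_a|\gamma_a|$. The restriction vanishes unless some $k_a$ is zero. It also vanishes if some $k_{a'}$ exceeds $2D$, because then $\delta_{\gamma_a}(1-\delta_{\gamma_{a'}+k_{a'}})=0$. This leaves at most $C(1+D)^{s-1}$ terms, carried by paths with $|g|\le3D$.

By Cauchy's estimate, the Taylor coefficients of order $m$ in $(w,v)$ of $\theta^k{\rm wt}(\gamma)/\nu^\rho(\gamma)$ are $O((\sqrt\ell+|\gamma|+k)^m)$. For fixed paths the total variation is therefore at most $C(\sqrt\ell+D)^{|\lambda|-1}$. The Gaussian tail of $D/\sqrt\ell$ gives (\ref{pi}).

Next we introduce the chemical potential $z=\log\frac{(1-w)(1-\rho)}{w\rho}$, and let $z'$ be the same function of $v$. Then $\theta=e^{z-z'}$. Expand $z^m=\sum_{k\ge m}z_{mk}(\eps W)^k$, where $z_{mm}=1$, and put $\zeta_m=\sum_kz_{mk}\xi_k$. The $\zeta_m$ generate the same ring of formal series as the $\xi_m$. Hence there is a unique decomposition
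\bel{div}
\pi=(e^{\zeta_1}-1)\,\pi'-\sideset{}{'}\sum_\mu\nu_\mu\zeta_\mu .
\ee
This defines $\nu_\mu$. The measures $\nu_\mu$ with $|\mu|=m$ are fixed linear combinations of the $\pi_\lambda$ with $|\lambda|\le m$. So are the coefficients of $\pi'$ of degree $m-1$. All of them obey the bound (\ref{pi}) with $m$ in place of $|\lambda|$.

The indicators $1_{\gamma\ge g}$ are linearly independent, and $\sum_{g(0)=0}1_{\gamma=g}=1_{\gamma(0)\ge0}-1_{\gamma(0)\ge1}$. The last two events have $E=1$ and $E=\theta$. Thus $\pi$ has total mass $1-e^{\zeta_1}$, and each $\nu_\mu$ has total mass zero.

Finally, substitute $\zeta_m=z^m-z'^m$. Only the hooks survive in $\mathcal T_g$, and they add up to $E_g$. Differentiate in $z$ at $z'=z$. This selects the terms linear in the $\zeta_m$. By (\ref{Ewt}) it also gives the mean of $\max(g-\gamma)$ at density $1-w$, and $\nabla$ turns this mean into $-\nu^{1-w}(g)$. Since $\partial_z$ acts on functions of the density as $\chi\partial_\rho$, we obtain (\ref{nu}) and $\pi'(0)=-\nu^\rho$.

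\subsubsection{Expansion at fixed height}

Put $\delta=\eps\sqrt\ell$ and $R^3=\Theta\log(1/\delta)$, with $\Theta$ large in terms of $M$ and $b'$. Call $n$ \emph{$R$-central} if $|r|\le R^2/2C_1$. If $Z\le R_*^2/5C_1$, define a linear functional on symmetric functions without constant term by
\be
\mathsf a(s_\lambda)=\eps^{|\lambda|}\sum_{n\ R_*\text{-central}}\mathcal P_\lambda^{R_*}(n).
\ee
Otherwise put $\mathsf a=0$. Let $\mathsf a_M$ be $\mathsf a$ applied after truncation at degree $M$, and set
\bel{amu}
a_\mu=-\eps^{1-|\mu|}\,\mathsf a_M(\zeta_\mu).
\ee
These numbers do not depend on $\ell$. Lemma~\ref{L6} gives
\bel{abound}
|\mathsf a(s_\lambda)|\le C\eps^{|\lambda|-1}e^{b'Z^{3/2}/2}.
\ee
Consequently (\ref{main}) is trivial if $\delta$ exceeds a small constant. It is also trivial if $Z>R^2/5C_1$, since then $e^{b'Z^{3/2}/2}\ge\delta^{-M}$. We exclude both cases.

Put $h=\sqrt\delta$ and $\Omega=h/\eps$. Consider the algebra spanned by 1 and the point masses $\delta_\gamma$ with $\gamma(0)\ge0$. Give it the weighted $\ell^1$ norm in which $\delta_\gamma$ has weight $\Omega$ if $\gamma(0)=0$ and weight 1 otherwise. This norm is submultiplicative, and every path $g$ defines a character $\delta_\gamma\mapsto1_{\gamma\ge g}$.

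Define an algebra-valued $\Delta$ by the right side of (\ref{Dg}), with $\delta_{\gamma+k}$ in place of the indicator and with $k\le\Omega+|\gamma|$. If $g(0)=0$ and $|g|\le\Omega$, the character of each path $g+1_J$ maps it back to (\ref{Dg}). Inequality (\ref{walk}) of Appendix~\ref{AA} gives (\ref{smooth}), because $|\log|\theta||\le C\eps(|W|+|V|)$ and $\sqrt\ell\le\Omega$.

We apply Lemma~\ref{L5} and (\ref{FR}), and then the operation $\nabla$. For $R$-central $n$ the result is
\be
\sum_{g(0)=0,\ |g|\le\Omega}\Big|\PP[N^R_t=n+g]-\sum_{1\le|\lambda|\le M'}\eps^{|\lambda|}\mathcal P^R_\lambda(n)\,\pi_\lambda(g)\Big|\le\frac{Ch^{M_0}}\Omega .
\ee
Sum over the $O(R^2/\eps)$ central heights, with $M_0=2M+2$. By Lemma~\ref{L3}, the other heights and the change from $N^R_t$ to $N_t$ cost $Ce^{-cR^3}\le C\delta^M$. By Lemma~\ref{L6} and (\ref{pi}), so does the change from $R$ to $R_*$. The terms with $|\lambda|>M$ are bounded by (\ref{abound}). On the set $|g|\le\Omega$ we thus have, in total variation,
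\bel{almost}
{\rm Law}_{t,\ell}=\mathsf a_M(\pi)+O\big(e^{b'Z^{3/2}}\delta^M\big).
\ee

\subsubsection{Summation over the height}

We have $\F_{n+1}[E]=\F_n[\theta E]$. Take $R=R_*$ and $G=\exp\sum_{m\le M}T_m(\eps W)^m$ with $T\in[0,1]^M$, and apply Lemma~\ref{L5} with $h=\eps$ to both sides. Comparing the coefficients of the resulting polynomials in $T$ gives
\[
\langle(e^{\zeta_1}-1)\xi_\lambda\rangle_n=\langle\xi_\lambda\rangle_{n+1}-\langle\xi_\lambda\rangle_n+O(\eps^{M+2}),\qquad|\lambda|<M,
\]
where the series on the left is truncated at a high degree. The sum over central $n$ telescopes. Lemmas~\ref{L3}(b) and \ref{L6} control the boundary terms, and (\ref{abound}) controls the terms of degree above $M$. Therefore
\[
\mathsf a_M\big((e^{\zeta_1}-1)\xi_\lambda\big)=-1_{\lambda=\emptyset}+O\big(e^{b'Z^{3/2}}\eps^M\big).
\]
Insert this and (\ref{div}) into (\ref{almost}). We obtain (\ref{main}) on the set $|g|\le\Omega$.

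By (\ref{pi}), the approximating measure has variation $O(e^{b'Z^{3/2}}\delta^M)$ outside this set. Its total mass is one, so the same bound holds there for the probability measure ${\rm Law}_{t,\ell}$. This proves Theorem~\ref{T1}. \epf

\section{Asymptotic form of the amplitudes}\label{S3}

\subsection{Universal limits}

Define the rescaled initial profile by $\fh_t(y)=\eps[\Lambda_*-N_0(x)-tj(\rho)-\rho x]$. We write $\fh_t\to\fh$ for local Hausdorff convergence of hypographs, as in \cite{MQR}. Let $B$ be a two-sided Brownian motion with $\EE B(y)^2=2|y|$. Put
\be
\mathcal X_R(W,V)=\EE\exp\Big[(W-V)\max_{|y|\le R}(\fh+B)-WB(R)+VB(-R)-R(W^2+V^2)\Big]
\ee
and $\Xi(W)=W^3/3-rW+\sum_mT_mW^m$. Define, as a formal series in $T$,
\bel{tau}
\tau_R(r;T)=\sum_{s\ge0}\frac{(-1)^s}{s!}\int\det\left[\frac{\mathcal X_R(W_a,V_{a'})}{W_a-V_{a'}}\right]\prod_{a=1}^s\frac{e^{\Xi(W_a)-\Xi(V_a)}}{W_a-V_a}\frac{dW_adV_a}{(2\pi i)^2}.
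\ee
The integrals run upwards along vertical lines with ${\rm Re}\,W=-{\rm Re}\,V$ large compared with $R$.

\begin{theorem}\label{T2}
If $t\to\infty$, $Z$ stays bounded and $\fh_t\to\fh$, then
\bel{O}
a_\mu\longrightarrow\mathcal O_\mu[\fh]=-\int_{-\infty}^\infty\lim_{R\to\infty}\partial_{T_{\mu_1}}\partial_{T_{\mu_2}}\cdots\tau_R(r;T)\big|_{T=0}\,dr .
\ee
The limit depends neither on $p$ nor on $\rho$, and it is unchanged when a constant is added to $\fh$.
\end{theorem}

\pf Fix $R$ satisfying (\ref{range}), and let $r$ converge. We omit the countably many $R$ for which $\fh$ exceeds one of its one-sided upper limits at $R$ or $-R$.

In the representation (\ref{Xrep}), the ratio $\Psi(w)/\Psi(v)$ tends to $e^{(W^3-V^3)/3}$. Under $\nu^\rho$, the centred path multiplied by $-\eps$ converges to $B$. The likelihood ratio ${\rm wt}/\nu^\rho$ converges to $e^{-WB(R)+VB(-R)-R(W^2+V^2)}$, and (\ref{walk}) gives uniform integrability. Hence
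\[
(w-v)X(w,v)\to e^{(W^3-V^3)/3-r(W-V)}\mathcal X_R(W,V).
\]
The derivatives in (\ref{flows}) insert polynomials into (\ref{F}). Lemma~\ref{L1} and Hadamard's inequality allow us to take the limit term by term. The sign $(-1)^s$ comes from reversing the $W$-contours. So $\eps^{-|\mu|}\langle\xi_\mu\rangle_n$ converges to the corresponding derivative of $\tau_R$.

By Lemma~\ref{L6}, the limit $R\to\infty$ is uniform in $t$ and the Riemann sum $\eps\sum_n$ is dominated. Finally, replacing $\zeta_\mu$ by $\xi_\mu$ in (\ref{amu}) costs $O(\eps)$. \epf

Without derivatives, the proof shows that $\PP[S\ge\tilde g]\to\tau_R(r;0)$. For the TASEP at $\rho=1/2$ this limit is a distribution function of the KPZ fixed point \cite{MQR}. For all $p$ and $\rho$ we thus recover the convergence in law, in the hypograph topology,
\bel{airy}
\eps\,[tj(\rho)+\rho x-S(-x)]\to\mathcal A(y)-y^2,
\ee
where $\mathcal A$ is the Airy$_2$ process.

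We also see that $\mathcal O_\mu$ is a derivative of the mean height with respect to the variables $T_m$. These enter (\ref{tau}) as the times of the Kadomtsev--Petviashvili (KP) hierarchy. The first three shift height, position and time, and are the variables of the KP equation of Quastel and Remenik \cite{QR}. Theorems~\ref{T1} and \ref{T2} give the higher ones a meaning as well.

For the narrow wedge, $\mathcal X_R=1$. With only $T_2$ present, (\ref{tau}) equals $F_{\rm GUE}(r+T_2^2)$. With only $T_3$ present, it equals $F_{\rm GUE}(r/(1+3T_3)^{1/3})$. In this case $\mathcal O_{(2)}=0$ and $\mathcal O_{(3)}=-c_*$.

\subsection{The KPZ fixed point at short distances}

Let $\mathbb W$ be the law of $B$ on $[-1,1]$.

\begin{theorem}\label{T3}
There are finite signed measures $\mathbb W_\mu$ on $C[-1,1]$ with the following property. Let $\fh\not\equiv-\infty$ be upper semicontinuous with $\fh(y)\le C(1+|y|)$, and let $\mathfrak H$ be the KPZ fixed point at time 1 started from $\fh$. For every $M$, the law of $x\mapsto\delta^{-1}[\mathfrak H(\delta^2x)-\mathfrak H(0)]$ on $[-1,1]$ equals
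\bel{ope}
\mathbb W+\sideset{}{'}\sum_{|\mu|\le M}\delta^{|\mu|-1}\mathcal O_\mu[\fh]\,\mathbb W_\mu+O(\delta^M)
\ee
in total variation as $\delta\to0$. With $I=B(1)-B(-1)$, the measure $\mathbb W_{(m)}$ has density $\frac1{m!}\partial_z^{m-1}e^{zI-2z^2}|_{z=0}$ with respect to $\mathbb W$.
\end{theorem}

\pf Take $p=0$ and $\rho=1/2$, and rescale the centred paths diffusively, with the sign used for $\fh_t$. The measures $(2/\chi\ell)^{(|\mu|-1)/2}\nu_\mu$ have bounded total variation. They are also tight, by the proof of (\ref{pi}), since the modulus of continuity of a minimum of paths is at most the largest of their moduli. Fix once and for all a sequence $\ell\to\infty$ along which all of them converge weakly, and call the limits $\mathbb W_\mu$. For $\mu=(m)$ the limit follows from (\ref{nu}).

Given $\delta$, choose $t$ so that $\eps^2\chi\ell/2=\delta^2$. Approximate $\fh$ by TASEP initial profiles with a common linear upper bound. Then $Z$ stays bounded if $b$ is small, and the rescaled heights converge in law to $\mathfrak H$ \cite{MQR}. Total variation is lower semicontinuous under weak convergence. Hence (\ref{main}) and (\ref{O}) give (\ref{ope}). \epf

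For example, the rescaled increments of $\mathcal A(y)-y^2$ on $[-\delta^2,\delta^2]$ have the law
\be
\Big[1-\frac{c_*}6\,\delta^2\,(I^2-4)\Big]\mathbb W+O(\delta^3).
\ee
The mean of the Tracy--Widom distribution thus fixes the exact rate at which the Airy process becomes Brownian.

\section{Asymptotic form of the density profile}\label{S4}

Let $L$ be the hydrodynamic scale and $(\mathsf x,\mathsf t)=(x/L,t/L)$, with $\mathsf t>0$. We consider two kinds of initial state.

\medskip
\noindent(i) \emph{Smooth product states.} The $\eta_0(x)$ are independent with means $\rho_0(x/L)$. The profile $\rho_0$ has three bounded derivatives and takes values in a compact subset of $(0,1)$. We call $(\mathsf x,\mathsf t)$ \emph{regular} if the function $\mathsf y\mapsto\mathsf tj^*((\mathsf x-\mathsf y)/\mathsf t)-\int_0^{\mathsf y}\rho_0$ has a unique minimizer $\mathsf y_0$, and
\be
\beta=1+\mathsf t\,j''(\rho)\,\rho_0'(\mathsf y_0)>0,\qquad\text{where }\rho=\rho_0(\mathsf y_0).
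\ee
Here $\rho$ is the solution of (\ref{euler}) and $\beta$ is the Jacobian of the characteristics. Regular points form an open set, which contains all points before the first shock. We put
\be
\mathsf m=\mathsf m(\beta)=\EE\max_y\big[\mathcal A(y)+B(y)-\beta y^2\big],
\ee
with $\mathcal A$ and $B$ independent (cf.~\cite{CLW}).

\medskip
\noindent(ii) \emph{The step state.} The regular points are those in the open fan, where $j'(\rho)=\mathsf x/\mathsf t$. We put $\mathsf m=-c_*$.

\begin{theorem}\label{T4}
In both cases, $\mathsf H(\mathsf x,\mathsf t)=(\Gamma(\rho)\mathsf t)^{1/3}\mathsf m$ is continuously differentiable on the regular set. Let $\ell=o(L^{2/3})$. Uniformly on compact sets of regular points, the law of the window $(x-\ell,x+\ell]$ at time $t$ equals
\bel{corr}
\nu^\rho+L^{-2/3}\left[\partial_{\mathsf x}\mathsf H\;\partial_\rho\nu^\rho-\frac{(\partial_{\mathsf t}+j'(\rho)\partial_{\mathsf x})\mathsf H}{j''(\rho)}\;\partial_\rho^2\nu^\rho\right]+o(\ell L^{-2/3})
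\ee
in total variation. In particular $\EE\eta_t(x)=\rho+L^{-2/3}\partial_{\mathsf x}\mathsf H+o(L^{-2/3})$, and (\ref{pred}) holds.
\end{theorem}

We take $L\to\infty$ along any sequence on which $(x/L,t/L)$ tends to a regular point, and we translate $x$ to the origin. Below, ``const'' denotes numbers that depend only on the profile and the limiting point.

\subsection{Reduction to two numbers}

For the step state, $Z$ is bounded if $b$ is small. In case (i), regularity gives
\[
\EE[\Lambda(x)-\Lambda(x_0)]\ge c\min\big((x-x_0)^2/L,\ |x-x_0|\big)-C .
\]
Bound half of the right side from below by $c\sqrt\sigma L^{-1/3}|x-x_0|-\sigma L^{1/3}$, and apply the exponential maximal inequality to the centred initial height. For small $b$ this gives $\PP[Z>C\sigma]\le Ce^{-c\sigma^{3/2}}$ for $1\le\sigma\le L^{2/3}$, and always $Z\le CL^{2/3}$.

So we may average (\ref{main}) over the initial state. With $M=3$ we get
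\bel{AB}
{\rm Law}_{t,\ell}=\nu^\rho+A_L\,\partial_\rho\nu^\rho+B_L\,\partial^2_\rho\nu^\rho+O\big((\ell L^{-2/3})^{3/2}\big),\qquad B_L=\tfrac16\eps^2\chi^2\,\EE a_{(3)}.
\ee
The profile $\fh_t$ converges in law, up to a constant, to $B(y)+(1-\beta)y^2$ in case (i) and to the narrow wedge in case (ii). By Theorem~\ref{T2}, Skorokhod coupling and uniform integrability, $L^{2/3}B_L$ converges.

So far we only know that $A_L=O(L^{-1/3})$. We must show that $L^{2/3}A_L$ converges as well.

\subsection{An exact identity}

The identity we need reflects the boost operator of integrable spin chains \cite{SW}. Take (\ref{cdf}) with all $\alpha_i=n$, which is $\PP[N_t(0)\ge n]$. Multiply the integrand of the entry $(i,k)$ by $w(w-1)$ and integrate its derivative. This shows that the entry vanishes when its integrand is multiplied by
\bel{boost}
t\,\frac{w(w-1)}{\vartheta(w)}+(i-k)+\big[X_k(0)-(n-i)\big](w-1).
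\ee
Sum these relations against the cofactors. The terms $i-k$ cancel. The terms with $n-i$ vanish, since for $i<n$ the factor $w-1$ turns row $i$ into row $i+1$. Multiplying column $k$ by $w-1$ gives the change of the probability when particle $k$ is initially advanced by one site. It gives zero if that particle is blocked.

Now sum over $n$, and use finite speed of propagation to pass to arbitrary initial states. By (\ref{dual}), advancing a particle from $x$ raises $\EE N_t(0)$ by
\[
\mathsf p_x=\PP[\,x\text{ is the unique minimizer of }N_0(\cdot)+S(-\cdot)\,].
\]
This probability is automatically zero if the move is impossible. Applying the factor $w-1$ to the rows instead of the columns gives $\sum_x\mathsf p_x=\EE\,\eta_t(0)(1-\eta_t(1))$. We obtain $\sum_xx\,\mathsf p_x=-t\,\mathsf Q$, where $\mathsf Q$ comes from the first term of (\ref{boost}).

For $p=0$ only the last two rows contribute to $\mathsf Q$. They give (\ref{cdf}) with $\alpha_n$ lowered by 2, minus (\ref{cdf}) with $\alpha_{n-1}$ and $\alpha_n$ lowered by 1. Thus $\mathsf Q$ is the mean at time $t$ of
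\[
\min\{\eta(-1)+\eta(0),\,1-\eta(1)\}-\min\{\eta(0),\,2-\eta(1)-\eta(2)\}.
\]
For $p>0$ we use $pw(w-1)/\vartheta=(w-1)-q\,\partial_p\vartheta/\vartheta$. It gives
\[
p\,\mathsf Q=\EE\,\eta_t(0)(1-\eta_t(1))-q\,\EE\,(\partial_p\mathsf j)(\eta_{t-p}),\qquad
\mathsf j=\sum_{k\ge1}p^k\eta(0)\cdots\eta(k-1)(1-\eta(k)),
\]
where $\mathsf j$ is the expected flux in one step. In both cases the equilibrium value of $\mathsf Q$ is $\chi j'$.

Expansion (\ref{AB}) applies with error $O(1/L)$ to functions whose dependence on distant sites decays exponentially. Applied to $\mathsf j$ and its translate at time $t-p$, it shows that the density, and hence $A_L$, changes by $O(1/L)$ in one step. The limit of $L^{2/3}B_L$ is the same at both times. Since $x_0=-tj'(\rho)+O(1)$, we arrive at
\bel{ward}
\sum_x(x-x_0)\,\mathsf p_x=-t\,\big[\chi j''A_L+(\chi j'''+2\chi'j'')B_L\big]+o(L^{1/3}).
\ee
In case (i) the probabilities $\mathsf p_x$ now include the average over the initial state.

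For the step state only the particle at $x_0$ can move, so the left side of (\ref{ward}) vanishes. Hence $L^{2/3}A_L$ converges in case (ii).

\subsection{Smooth product states}

Let $Y^-\le Y^+$ be the extreme sites at which $N_0(x)+S(-x)$ is within 4 of its minimum. The maximizer of $\mathcal A+B-\beta y^2$ is almost surely unique, because $B$ has independent increments with continuous distributions. By (\ref{airy}), both $y(Y^-)$ and $y(Y^+)$ converge to it. All moments converge as well, by (\ref{up}), (\ref{low}) and the tail bound for $Z$. Beyond distance $CL$ the tails of $Y^\pm$ are exponential, since $N_0(x)+x_+$ has a linear drift there.

Write $\rho_x=\EE\eta_0(x)$. Let $F_x$ be the mean increase of the minimum when $\eta_0(x)$ is switched from 0 to 1, with the heights to the right held fixed. Then $\PP[Y^+<x]\le F_x\le\PP[Y^-<x]$. Put
\[
\mathsf M_k=\sum_x(x-x_0)^k\,(1_{x>x_0}-F_x).
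\]
It follows that $L^{-4/3}\mathsf M_1$ converges, and that the sum defining $\mathsf M_k$ is $O(L^{2(k+1)/3})$ even after taking absolute values.

Let $G_{ab}$ be the mean of the minimum given $\eta_0(x)=a$ and $\eta_0(x+1)=b$, again with the heights to the right held fixed. Put $c_x=G_{11}-G_{10}-G_{01}+G_{00}$. Then
\[
\mathsf p_x=\rho_x(1-\rho_{x+1})(G_{01}-G_{10}),\qquad F_{x+1}-F_x=G_{01}-G_{10}+(\rho_x-\rho_{x+1})c_x .
\]
Moreover $|c_x|\le2\PP[Y^-\le x\le Y^+]$, so $\sum_x|x-x_0||c_x|=o(L^{4/3})$. Summation by parts gives
\[
\sum_x(x-x_0)\,\mathsf p_x=\chi\mathsf M_0+2\chi'\rho_0'\,\mathsf M_1/L+o(L^{1/3}).
\]
Together with (\ref{ward}) this is one linear relation between $A_L$ and $\mathsf M_0$:
\bel{rel1}
\mathsf M_0=-tj''A_L+L^{1/3}({\rm const}+o(1)).
\ee

Translation gives a second relation. Shift the profile to the right by $\mathsf s\in[0,1]$ sites. We have $\EE\eta_t(0)=\EE N_t(-1)-\EE N_t(0)$, and these two heights correspond to $\mathsf s=1$ and $\mathsf s=0$. Differentiating in $\mathsf s$, with heights measured from $N_0(x_0)$, yields
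\bel{rel2}
A_L=\EE\eta_t(0)-\rho+O(L^{-1})=\int_0^1\Big[\frac{\rho_0'}L\,\mathsf M_0(\mathsf s)+\frac{\rho_0''}{L^2}\,\mathsf M_1(\mathsf s)\Big]d\mathsf s+O(L^{-1}).
\ee

Relation (\ref{rel1}) holds uniformly in $\mathsf s$, so it remains to compare the values $A_L(\mathsf s)$. By (\ref{main}) with $M=1$, the conditional mean $\EE[\eta_t(0)|\eta_0]$ has standard deviation $O(L^{-1/3})$. Up to exponentially small terms it depends on $O(L)$ sites, and their law has Fisher information $O(1/L)$ with respect to $\mathsf s$. The Cauchy--Schwarz inequality gives $A_L(\mathsf s)-A_L(0)=O(L^{-5/6})$.

Inserting (\ref{rel1}) into (\ref{rel2}), we find $\beta A_L=L^{-2/3}({\rm const}+o(1))$. Since $\beta>0$, $L^{2/3}A_L$ converges in case (i) too.

\subsection{Identification of the coefficients}

The convergence holds along every sequence that tends to a regular point. It is therefore locally uniform, and the limits $A_\infty$ and $B_\infty$ of $L^{2/3}A_L$ and $L^{2/3}B_L$ are continuous.

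Normalize $N_0(0)=0$ in the original coordinates. By (\ref{dual}), (\ref{airy}) and the same tail bounds, $\EE N_t(x)$ equals its Euler value minus $L^{1/3}\mathsf H$, up to $o(L^{1/3})$. Sum the mean density over a short macroscopic interval, and integrate the mean current over a short macroscopic time. Comparison with this expression shows that $\mathsf H$ is continuously differentiable, with
\[
\partial_{\mathsf x}\mathsf H=A_\infty,\qquad-\partial_{\mathsf t}\mathsf H=j'A_\infty+j''B_\infty .
\]
Now (\ref{AB}) gives (\ref{corr}). For the TASEP with the step state, $\mathsf H=-c_*2^{-4/3}\mathsf t^{1/3}(1-v^2)^{2/3}$ with $v=\mathsf x/\mathsf t$, and (\ref{pred}) follows. \epf

Two special cases are worth recording. For the step state and any local function $f$ with equilibrium mean $\phi(\rho)$, evaluated at the site $x=tj'(\rho)$,
\be
\EE f=\phi+\frac{c_*\Gamma^{1/3}}{3|j''|}\Big[\frac{\Gamma'}\Gamma\,\phi'-\phi''\Big]t^{-2/3}+o(t^{-2/3}).
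\ee
For smooth product states, let $\bar\rho=\EE\eta_t(x)$. The mean current at $x$ is then
\bel{const}
j(\bar\rho)-\Gamma^{1/3}\Big[\tfrac13\mathsf m(\beta)+(\beta-1)\mathsf m'(\beta)\Big]t^{-2/3}+o(t^{-2/3}),\qquad\beta=\frac1{1-\mathsf t\,j''\partial_{\mathsf x}\rho}.
\ee

\section{Conclusions}\label{S5}

Away from shocks, the local state of the fragmentation process and of the TASEP is described, to any given order, by finitely many amplitudes. They are the same for all windows below the KPZ length. The measures that multiply them do not depend on the fragmentation parameter or on the initial state.

Equation (\ref{const}) replaces the Navier--Stokes law for these systems. For small gradients it acts like a diffusion coefficient that grows as $t^{1/3}$. In general it depends on the gradient through the universal function $\mathsf m$.

Our results have limits. For smooth profiles we have identified only the first correction in $L$; we have not shown that the amplitudes themselves have expansions to all orders. Shocks and the edges of the fan are excluded. Finally, the proof of Theorem~\ref{T1} rests on the determinant. Formula (\ref{corr}) involves only the stationary measures and their current, so we expect it to hold for other driven lattice gases with product stationary states.

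\appendix

\section{$E$ functions}\label{AA}

Put $w_c=1-\rho$, and let $w,v$ lie in a compact set that avoids 0 and 1. Then $|w|+|1-w|\le1+C|w-w_c|^2$. After normalization, $|{\rm wt}|$ is a Bernoulli law with densities $\rho+O(|w-w_c|)$ and $\rho+O(|v-w_c|)$ on the two halves. For paths on $[-\ell,\ell]$ and $A\ge0$, the exponential maximal inequality gives
\bel{walk}
\sum_\gamma|{\rm wt}(\gamma)|\,e^{A|\gamma|}\le C\exp\big[C\ell\,(A^2+|w-w_c|^2+|v-w_c|^2)\big].
\ee

\medskip
\noindent{\it Proof of Lemma~\ref{L1}.} Let $\Upsilon(w)=(1-w)/\vartheta(w)$ and $\Upsilon_c=\Upsilon(w_c)$. Define
\[
k_0=\lfloor t(j-\rho j')\rfloor=tq\Upsilon_c^2+O(1),\qquad a_0=k_0-x_0=\frac{tw_c^2}{\vartheta(w_c)^2}+O(1),
\]
and $\Psi(w)=\Phi(w)(1-w)^{k_0}w^{-a_0}$. Centring the paths at $-x_0$, we obtain as in (\ref{Ewt})
\bel{Xrep}
(w-v)X(w,v)=\frac{\Psi(w)}{\Psi(v)}\sum_{\gamma(-x_0)=0}{\rm wt}(\gamma)\,\theta^{\max(\tilde g-\gamma)-k_0}.
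\ee
Near $w_c$ we have
\[
\partial_z\log\Psi=-t\,[j(1-w)-j(\rho)-j'(\rho)(w_c-w)]+O(1)=\Gamma tz^2+O(1+t|z|^3).
\]
So $|\Psi(w)/\Psi(v)|\le e^{C\kappa^3}$ at the two real points of the circles next to $w_c$.

Let $\varphi_w,\varphi_v$ be the angles measured from these points. Then
\bel{steep}
\frac{\partial\log|\Psi(w)|}{\partial\cos\varphi_w}=\frac{|w|}{|\vartheta(w)|^2}\Big[tq-\frac{k_0}{|\Upsilon(w)|^2}\Big],\qquad
-\frac{\partial\log|\Psi(v)|}{\partial\cos\varphi_v}=\frac{|1-v|}{|\vartheta(v)|^2}\Big[t-a_0\frac{|\vartheta(v)|^2}{|v|^2}\Big].
\ee
Both $|\Upsilon(w)|$ and $|v/\vartheta(v)|$ are smallest at the real points. Hence both expressions are at least $ct\eps\kappa$. With $\varphi^2=\varphi_w^2+\varphi_v^2$ this gives
\[
|\Psi(w)/\Psi(v)|\le\exp\big(C\kappa^3-c\kappa\varphi^2/\eps^2\big).
\]

The exponent of $\theta$ in (\ref{Xrep}) is at most $|\gamma|-\sigma/\eps+C$, and $c\eps\kappa\le\log|\theta|\le C(\eps\kappa+\varphi^2)$. By (\ref{walk}), the sum is at most
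\[
\exp\big[C\kappa^3-c\kappa\sigma_++C(R+\eps\kappa^2)\varphi^2/\eps^2\big].
\]
Finally, $|w-v|\ge2\eps\kappa$ and $|W|^2+|V|^2\le C(\kappa^2+\varphi^2/\eps^2)$. The lemma follows, since $\kappa/R$ is large and $\eps\kappa$ is small. \epf

\section{$\psi$ functions and Fredholm minors}\label{AB}

\subsection{Interlacing particles}

In this appendix $z=(k,a)$ denotes a lattice point, with level $k\ge1$ and position $a\in\mathbb Z$. Put
\[
U'_w(z)=\Phi(w)(1-w)^kw^{-a},\qquad U_v(z)=\frac1{vU'_v(z)},\qquad
K_G(z,z')=\oint\frac{G(w)}{G(v)}\frac{U_v(z)U'_w(z')}{w-v}\frac{dw\,dv}{(2\pi i)^2}.
\]
For $k'<k$ let $Q(z,z')$ count the sequences $a=a_k\le a_{k-1}\le\dots\le a_{k'}=a'$. Otherwise put $Q(z,z')=0$.

The function $G$ of Lemma~\ref{L2} has its poles in $[0,1)$, so $\Phi G/G(1)$ defines an extreme character of $U(\infty)$. Its expansion in normalized Schur functions gives a random Gelfand--Tsetlin pattern $(\lambda^{(k)}_i)$. By Borodin and Kuan (\cite{BK}, Theorem 3.2 and the remarks after it, applied to the reflected pattern), the points $(k,\lambda_i^{(k)}+k+1-i)$ form a determinantal process with kernel $K_G-Q$.

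Define $S_G(x)=\#\{k:\lambda_k^{(k)}\ge x+k\}$. By Pieri's rule, each factor of $G$ lowers the signatures stochastically. Let $k_-\le k_+$ be the extreme values of $\tilde g$. Then $S_G\ge\tilde g$ if and only if there is no point in
\[
\mathcal B=\{(k,a):\ k_-\le k\le k_+,\ a\le\tilde\alpha_k\}.
\]
From now on all matrices are indexed by $\mathcal B$. They may be cut off at $a>-A$, with $A\to\infty$ at the end.

Put $H=(1+Q)^{-1}$. For $|v|<1$ we have $U_v(k,a)=\sum_{a'\ge a}U_v(k-1,a')$. Iterate this down to level $k_-$, and sort the sequences by their last point in $\mathcal B$. This shows that $HU_v(z)$ is the contribution of the sequences from $z$ that never return to $\mathcal B$. For $k=k_-$ it equals $U_v(z)$. For $k>k_-$ it equals $\tilde f^*_k(v)/\Phi(v)$, because these sequences record the down-steps of the paths that define $\tilde f_k^*$.

Since $\sum_{a\le\tilde\alpha_k}U'_w(k,a)=\Phi(w)\tilde f_k(w)$, equation (\ref{dec}) gives
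\bel{UHU}
U'_wHU_v=-X(w,v).
\ee
By analyticity this holds on the whole contours. The gap probability of $\mathcal B$ is therefore $\det(1+Q-K_G)=\det(1-HK_G)=\F[G]$. For $G=1$ it equals $\PP[S\ge\tilde g]$, by Proposition~\ref{P1}. This proves Lemma~\ref{L2}.

Write $K=K_1$. Expanding in a perturbation of $K$ identifies $\mathcal M_s$ with a bordered determinant:
\bel{border}
\mathcal M_s=\det\begin{pmatrix}1+Q-K&U\\U'&0\end{pmatrix}
=\pm\det\begin{pmatrix}K-Q-1&KHU\\U'HK&U'HU+U'HKHU\end{pmatrix}.
\ee
Here $U$ has the columns $U_{v_1},\dots,U_{v_s}$ and $U'$ has the rows $U'_{w_1},\dots,U'_{w_s}$. The second form follows by block row and column operations.

\subsection{Orthogonal polynomials}

For integers $d$ define
\be
\psi_d=\oint\frac{U'_w\,\Upsilon(w)^{-d}}{1-w}\frac{dw}{2\pi i},\qquad
P_d=-\oint\frac{U_v\,\Upsilon(v)^d}{\vartheta(v)}\frac{dv}{2\pi i}.
\ee
A geometric series gives $K(z,z')=\sum_{d\ge0}P_d(z)\psi_d(z')$. We have $\psi_d(k,a)=0$ for $a\le0$, and $P_d(k,\cdot)=0$ for $d\ge k$.

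As a function of $a-1$, $m_k=\psi_{k-1}(k,\cdot)$ is the binomial law with parameters $t/p+k-1$ and $p$. For $p=0$ it is the Poisson law with mean $t$. Let $-t/p\le d<k$. The standard generating functions show that $\psi_d/m_k$ and $P_d$ are multiples of the Krawtchouk or Charlier polynomial of degree $k-1-d$, with $\sum_aP_d\psi_d=1$. The norms $n_d(k)=\sum_a\psi_d^2/m_k$ satisfy
\bel{norms}
\frac{n_d(k)}{n_{d-1}(k)}=\frac{q(t+pd)}{k-d}.
\ee
Put $\omega(z)=\sqrt{n_0(k)m_k(a)}$ and $\Sigma_d(k)=\sqrt{n_d(k)/n_0(k)}$. The functions
\[
\phi_d=\frac{\psi_d}{\omega\Sigma_d}=\omega\Sigma_dP_d
\]
form an orthonormal basis on each level. For $d\ge k$ we set $\phi_d=0$ and $\Sigma_d(k)=\Sigma_d(d+1)$. By (\ref{norms}), $\Sigma_d(k)$ is nonincreasing in $k$ for $d\ge0$ and nondecreasing in $k$ for $d<0$.

Completeness and the relation $\psi_d(k-1,a')=\sum_{a\le a'}\psi_d(k,a)$ give $(1+Q)(z,z')=\sum_dP_d(z)\psi_d(z')$ for $k'\le k$. Hence
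\bel{gauge}
\frac{\omega(z)}{\omega(z')}(K-Q-1)(z,z')=
\begin{cases}
\phantom{-}\sum_{d\ge0}\phi_d(z)\phi_d(z')\,\Sigma_d(k')/\Sigma_d(k),&k<k',\\
-\sum_{d<0}\phi_d(z)\phi_d(z')\,\Sigma_d(k')/\Sigma_d(k),&k\ge k'.
\end{cases}
\ee

\subsection{Determinant bound}

We call a square matrix \emph{ordered} if it has the following form. Each row carries a level $k$ and a vector $f(d)$. Each column carries a level $k'$ and a vector $f'(d)$. Rows and columns are arranged in a single sequence with nondecreasing levels. If the row precedes the column, the entry is
\[
\sum_{d\ge0}f(d)f'(d)\,\Sigma_d(k')/\Sigma_d(k).
\]
Otherwise it is minus the same sum taken over $d<0$. Square submatrices of an ordered matrix are ordered. We claim that
\bel{detb}
|\det|\le\prod\|f\|_2\prod\|f'\|_2 .
\ee
Bounds of this type are known in fermionic field theory \cite{PS}.

To prove (\ref{detb}), it suffices to consider finitely many modes $d$. Take the fermionic Fock state in which the modes $d\ge0$ are filled. Associate with each row the creation operator of $f/\Sigma(k)$, and with each column the annihilation operator of $f'\Sigma(k')$. By Wick's theorem, the determinant is, up to sign, the expectation of the ordered product of these operators.

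Let $\mathsf D(k)$ multiply each basis state by $\prod_{\rm holes}\Sigma_d(k)/\prod_{\rm particles}\Sigma_d(k)$, where holes and particles are counted relative to this state. The operators above are the conjugates by $\mathsf D$ of operators with norms $\|f\|_2$ and $\|f'\|_2$. Between two neighbours stands $\mathsf D(k)^{-1}\mathsf D(k')$ with $k\le k'$. This is a contraction, by the monotonicity of $\Sigma_d$. This proves (\ref{detb}).

\medskip
\noindent{\it Proof of Lemma~\ref{L4}.} Under (\ref{range}), Lemma~\ref{L1} applies with $\sigma=-3R^2$. On $\mathcal B$ we have $|k-k_0|\le CR\eps^{-2}$ and $a\le a_0+CR\eps^{-2}$.

In the second matrix of (\ref{border}), the columns with $a\le0$ vanish outside a triangular block with diagonal $-1$. So we may delete all points with $a\le0$. After conjugation by $\omega$, the upper left block is ordered, with unit vectors, by (\ref{gauge}).

The border columns are $KHU_v=\sum_dc_dP_d$ and the border rows are $U'_wHK=\sum_dc_d'\psi_d$, where $c_d=\psi_dHU_v$ and $c'_d=U'_wHP_d$. On the contours $|\Upsilon(w)|\ge\Upsilon_ce^{c\eps\kappa}$ and $|\Upsilon(v)|\le\Upsilon_ce^{-c\eps\kappa}$. Hence (\ref{UHU}) and Lemma~\ref{L1} give
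\bel{cd}
|c_d|\le\Upsilon_c^{-d}e^{C\kappa^3-c\eps\kappa d-|V|^2},\qquad |c'_d|\le\Upsilon_c^{d}e^{C\kappa^3-c\eps\kappa d-|W|^2}.
\ee
Put $d_0=R\eps^{-2}$. By (\ref{norms}), $\Sigma_d(k)\ge\Upsilon_c^{-d}e^{-CR\eps d}$ for $0\le d<k$, and $\Sigma_d(k)\le\Upsilon_c^{-d}e^{CR\eps d}$ for $0\le d<d_0$. None of these constants depends on $C_2=\kappa/R$.

Place the border columns last, at level $k_+$, with the vectors $c_d/\Sigma_d(k_+)$, $0\le d<k_+$. Place the border rows first, at level $k_-$, with the vectors $c'_d\Sigma_d(k_-)$, $0\le d<d_0$. For large $C_2$, their norms are at most $\eps^{-1/2}e^{C\kappa^3-|V|^2}$ and $\eps^{-1/2}e^{C\kappa^3-|W|^2}$. Divide the border columns and rows by these numbers, with $C$ increased if necessary.

The matrix is now the sum of three parts. The first is an ordered matrix whose vectors have norm at most one. The second is an $s\times s$ matrix in the corner, with entries at most one by (\ref{cd}) and Lemma~\ref{L1}. The third consists of the terms $d\ge d_0$ of the border rows.

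To bound the third part, compute $\psi_d(z)$ on a circle of radius $r'\le w_c-C'\eps R$, with $C'$ a large constant. As in (\ref{steep}), the modulus of the integrand is largest at the real point. By the Cauchy--Schwarz inequality,
\[
\Upsilon_c^{d}\,|\psi_d(z)|\le r'^{\,1-a}\,\Phi(r')(1-r')^{k-1}=\sum_{a'}\psi_0(k,a')\,r'^{\,a'-a}\le\frac{\omega(z)}{\sqrt{\tilde m(a)}},
\]
where $\tilde m$ is the probability law proportional to $m_k(a)r'^{\,2a}$. This law is again binomial or Poisson, and for $r'=w_c$ its mean is $a_0+O(R\eps^{-2})$. We can therefore choose $r'$ so that the mean either equals $a$ or is comparable to $t$ and within $CR\eps^{-2}$ of $a$. In both cases $\tilde m(a)\ge e^{-CR^2/\eps}$.

By (\ref{cd}), the terms $d\ge d_0$ carry a factor $e^{-cC_2R^2/\eps}$. There are $O(t^2)$ columns. So for large $C_2$, the absolute values in each row of the third part add up to at most one.

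Expand the determinant in the second and third parts. Every complementary minor of the ordered matrix is at most one, by (\ref{detb}). Every minor of the corner is at most $s^{s/2}$, by Hadamard's inequality. The normalized determinant is thus at most $8^ss^{s/2}$, which proves the lemma. \epf

\end{document}
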